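\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}

\title{Learning to Cache Long Files Against All Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret policies for bipartite caching networks are measured against placements that store or encode each file separately. This paper takes as benchmark the best of \emph{all} codes, including those that mix files. We allow arbitrarily long files, and assume that each user location reaches at most $d$ caches of size $C$. We first prove that on every network with $I$ distinct coverage sets, integer $C$ and $N\ge 2dC$ files, the minimax regret over $T$ requests is $\Theta_d(\min\{T,\sqrt{ICT}\})$. This result places no limit on computation. We then give an explicit code with which every location decodes $K$ files \emph{of its own choice} from caches of size $3dK^{1/d}N^{1-1/d}$, however many locations share them. Coding files separately can require size $N/d$. More generally, for any family of local demands a linear program gives a sufficient cache size, which is optimal among all codes within a factor $11d$ for worst-case assignments on complete $d$-tier networks of dyadic size. Finally, a policy that solves one polynomial-size quadratic program per slot has no regret against these placements and the classical ones. Our codes use exponentially long files.
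\end{abstract}

\section{Introduction}

A no-regret guarantee is only as strong as its benchmark. For a network of caches, we ask for the strongest static one: \emph{can a policy learn to perform as well as the best possible way of filling the caches, and how much better is that than the placements in use?} When popularity varies across locations, the difference turns out to be large. Shared caches can behave as if each location had a private cache, and the number of these private caches need not affect the storage cost.

\subsection{Background and Related Work}

In femtocaching \cite{femto}, each user location reaches a few caches. Files are stored either uncoded or as chunks of a \emph{Maximum Distance Separable} (MDS) code, with one code per file. Paschos, Destounis, Vigneri and Iosifidis \cite{paschos} sought policies that work for every request sequence. They showed that online gradient ascent has order-optimal regret for a single cache holding a fixed fraction of the library. For $J$ caches and location degree $d$, their Bipartite Subgradient Algorithm (BSA) has regret $O(\sqrt{dJCT})$ against the best MDS placement. Later work gave lower bounds for networks \cite{bbs}, policies for uncoded networks \cite{leadcache}, and other update rules \cite{omd,carra}. In none of these does the benchmark mix different files.

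Mixing is known to help. Storage systems in which prescribed sets of nodes must decode prescribed files were introduced in \cite{gdsp}, and \cite{lisun} studies the instances that admit the three highest rates. Locally decodable codes \cite{kt,sunjafar}, private information retrieval \cite{bik} and simultaneous-message protocols \cite{bgkl} can be read as placements with large savings. There, however, the pattern of who decodes what is algebraic, or is chosen by the code designer. In a caching network it is chosen by the users. Coded caching \cite{man} is a different model, whose gain comes from a shared broadcast link. \emph{We know of no earlier result that determines the order of the storage needed for arbitrary local demands, or the regret against all codes in this model.}

\subsection{Methodology and Contributions}

We describe a code by the fraction of each file that each location can decode. The utility is linear in this vector, so the difficulty lies in understanding which vectors are attainable. We attain many of them by encoding with operators that do not commute.

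The idea is simplest for two caches. Arrange $m^2$ files $W_{bc}$ in a square. One cache stores the $m$ sums $\sum_b A_bW_{bc}$, and the other stores the $m$ sums $\sum_c B_cW_{bc}$. A user who reaches both can compute
\[
\sum_{b,c}(A_bB_c-B_cA_b)W_{bc}.
\]
With scalar coefficients this is zero. With suitable matrices it is any file we wish, and the choice can be made separately for every pair of caches. Our contributions are as follows.

\begin{itemize}
\item \emph{Minimax regret on every network.} For bounded location degree, integer $C$ and $N\ge2dC$, the regret against all codes is $\Theta_d(\min\{T,\sqrt{ICT}\})$ (Corollary~\ref{cor:minimax}). It is governed by the number $I$ of distinct coverage sets, which can be of order $J^d$.
\item \emph{Virtual caches.} An explicit binary linear code gives every location any $K$ files from caches of size $O_d(K^{1/d}N^{1-1/d})$ (Theorem~\ref{th:code}, Corollary~\ref{cor:root}).
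\item \emph{Storage for every demand family.} A linear program gives a sufficient cache size on every network. For worst-case assignments on complete $d$-tier networks with $2^L$ caches per tier, no code improves on it by more than a factor $11d$ (Theorem~\ref{th:storage}).
\item \emph{An explicit policy.} Gradient ascent over a polytope with a polynomial-size description learns these placements together with the MDS ones (Theorem~\ref{th:cga}).
\end{itemize}

Several ingredients have precedents. That long messages can make arbitrary patterns cheap was shown for conditional disclosure of secrets in \cite{aarv,aa}, which inspired both of our codes. Storing row and column combinations of an array is familiar from product-matrix codes \cite{rsk}. Our storage converse combines the counting argument of \cite{kt} with the successive conditioning used in multilevel diversity coding \cite{ryh}. The gradient analysis is that of \cite{zinkevich}, and the pairing of files in the regret lower bound follows \cite{paschos}.

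\section{System Model}\label{sec:model}

There are $N$ files of equal size, a set $\Jc=\{1,\dots,J\}$ of caches of size $C>0$, and $I$ user locations. Location $i$ reaches a nonempty \emph{coverage set} $\Jc_i\subseteq\Jc$ with $|\Jc_i|\le d$, where $d\ge2$. Locations with the same coverage set see the same data, so we merge them and assume that \emph{the sets $\Jc_i$ are distinct}. A \emph{complete $d$-tier network} has $d$ disjoint tiers of equally many caches, and one location for each choice of one cache per tier.

\begin{definition}[Code]
The files $W^1,\dots,W^N$ are independent and uniform on a finite alphabet $\Wc$ with $|\Wc|\ge2$. A code stores in cache $j$ a function $X_j$ of the files that takes at most $|\Wc|^C$ values. Its \emph{hit vector} is
\[
u^{n,i}=1-H(W^n\mid X_{\Jc_i}),
\]
where $X_A=(X_j)_{j\in A}$ and entropy is taken to base $|\Wc|$.
\end{definition}

Thus $1-u^{n,i}$ is the part of file $n$ that location $i$ still needs from the origin server. For a linear code, the origin supplies exactly this amount by sending the missing equations.

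Let $\Uc$ be the closure of the set of $u\in[0,1]^{N\times I}$ that are dominated coordinatewise by the hit vector of some code, over any alphabet. This is the sense in which files are long. The set $\Uc$ is convex: running several copies of two codes on independent parts of the files averages their hit vectors, with weights that are dense in $[0,1]$. Since the files are independent, $\sum_nu^{n,i}\le H(X_{\Jc_i})$, and hence
\begin{equation}\label{eq:cut}
\sum_{n}u^{n,i}\le|\Jc_i|\,C\qquad\text{for all }u\in\Uc\text{ and all }i.
\end{equation}
An \emph{MDS placement} stores an amount $y^{n,j}\ge0$ of coded chunks of file $n$ in cache $j$, with $\sum_ny^{n,j}\le C$. It attains $u^{n,i}=\min\{1,\sum_{j\in\Jc_i}y^{n,j}\}$.

In slot $t$, a policy $\sigma$ chooses $u_t\in\Uc$ from the past requests, possibly at random. Then file $n_t$ is requested at location $i_t$. With $x_t$ the indicator vector of $(n_t,i_t)$, the utility is $f_t(u_t)=\langle x_t,u_t\rangle$. As in \cite{paschos}, cache updates are not charged, and neither is traffic on local links. The \emph{regret against all codes} is
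\[
R_T(\sigma)=\max_{x_1,\dots,x_T}\E\Big[\max_{u\in\Uc}\sum_{t=1}^Tf_t(u)-\sum_{t=1}^Tf_t(u_t)\Big].
\]

\textbf{Regret of MDS Policies.} Policies such as BSA can lose almost every request to this benchmark.

\begin{proposition}\label{prop:mds}
Let $K\in\{1,\dots,N\}$ and $C\ge3K^{1/d}N^{1-1/d}$. On the complete $d$-tier network with $N$ caches per tier, every policy that uses only MDS placements has
\[
R_T(\sigma)\ge(1-dC/N)\,T.
\]
\end{proposition}

\begin{IEEEproof}
Index the files and each tier by $\mathbb{Z}_N$. In each slot, draw a uniform location $(j_1,\dots,j_d)$ and let it request file $j_1+\dots+j_d+k$, with $k$ uniform in $\{1,\dots,K\}$. Given any one $j_a$, the requested file is uniform. Each tier therefore contributes at most $C/N$ to the expected utility. On the other hand, each location requests only $K$ different files, so the benchmark has utility $T$ by Corollary~\ref{cor:root} below.
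\end{IEEEproof}

The same computation shows that MDS placements need $C\ge N/d$ to serve these demands fully, even when $K=1$.

\section{Regret Lower Bound}\label{sec:lower}

The stronger benchmark is also harder to learn.

\begin{theorem}[Regret Lower Bound]\label{th:lower}
There is $c_d>0$, depending only on $d$, with the following property. On every network with integer $C$ and $N\ge2dC$, every policy satisfies, for all $T$,
\[
R_T(\sigma)\ge c_d\min\{T,\sqrt{ICT}\}.
\]
If all coverage sets have size two, then $R_T(\sigma)\ge\frac1{28}\min\{T,\sqrt{2ICT}\}$.
\end{theorem}

Uniform requests make all codes that meet \eqref{eq:cut} with equality look alike to the policy. We need so many of these codes that hindsight can follow the fluctuations of each location separately, although each cache may be shared by very many locations. The next lemma provides them.

\begin{lemma}\label{lem:cube}
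For each $d\ge1$ there is $\epsilon_d>0$, with $\epsilon_2=1/14$, such that the following holds. Suppose that all coverage sets have size exactly $d$, that $C$ is an integer, and that $N\ge2dC$. For any signs $s^{p,i}\in\{-1,1\}$, $1\le p\le dC$, some $u\in\Uc$ has
\[
u^{2p-1,i}=\tfrac12+\epsilon_ds^{p,i},\qquad u^{2p,i}=\tfrac12-\epsilon_ds^{p,i}
\]
for all $p$ and $i$.
\end{lemma}

\begin{IEEEproof}
For $d=1$, each location has its own cache, which stores one file of each pair, and $\epsilon_1=1/2$. Let $d\ge2$.

\emph{Step 1: a group that recognizes locations.} Call an arbitrary set of locations \emph{marked}. Define an algebra over $\F_2$ as follows. Its basis consists of a symbol $\zeta$ and all words of length $0,\dots,d-1$ in distinct letters $\xi_j$, $j\in\Jc$. The empty word is the unit $1$. The product of $\zeta$ with any basis element other than $1$ is zero, on either side. The product of two words is:
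\begin{itemize}
\item their concatenation, if it is a basis word;
\item $\zeta$, if the concatenation lists the coverage set of a marked location in increasing order;
\item zero otherwise.
\end{itemize}
Both bracketings of a product of three nonempty words give the value of this rule on the full concatenation, so the algebra is associative. The basis elements other than $1$ span a nilpotent ideal. Hence the elements with coefficient $1$ on the unit form a group $\Gamma$. Its order, written $2\kappa$, does not depend on the marking. The element $1+\zeta$ is central and has order two.

Put $g_j=1+\xi_j$. For $R\subseteq\Jc_i$, let $\Gamma_R$ be the subgroup generated by $\{g_j:j\in R\}$. There are two cases.

\emph{(a) $R\ne\Jc_i$, or $i$ is unmarked.} Coverage sets are distinct and have size $d$, so no product of letters from $R$ equals $\zeta$. The basis words in these letters span a subalgebra that depends, up to renaming letters, only on $d$ and $|R|$. Thus $1+\zeta\notin\Gamma_R$, and $|\Gamma_R|=h_{|R|}$ for numbers $1=h_0,h_1,\dots,h_d$ that depend only on $d$.

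\emph{(b) $R=\Jc_i=\{j_1<\dots<j_d\}$ and $i$ is marked.} Put $\alpha_1=\xi_{j_1}$ and $\alpha_k=\alpha_{k-1}\xi_{j_k}+\xi_{j_k}\alpha_{k-1}$. Products with a repeated letter vanish, so
\[
(1+\alpha_{k-1})\,g_{j_k}(1+\alpha_{k-1})\,g_{j_k}=1+\alpha_k.
\]
The increasing word occurs exactly once in the expansion of $\alpha_d$. Hence $\alpha_d=\zeta$, and $1+\zeta\in\Gamma_R$.

\emph{Step 2: views of one file.} Let $\F$ be a finite field of odd order. Identify $\kappa$ symbols of a file with a function $\varphi:\Gamma\to\F$ satisfying $\varphi(g(1+\zeta))=-\varphi(g)$ for all $g$. The \emph{view} of cache $j$ is the function $g\mapsto\varphi(gg_j)-\varphi(g)$, which is linear in $\varphi$. The views of the caches in $R$ all vanish exactly when $\varphi$ is constant on every coset $g\Gamma_R$.

In case (a), multiplication by $1+\zeta$ pairs up the $2\kappa/h_{|R|}$ cosets, so these functions form a space of dimension $\kappa/h_{|R|}$. In case (b), they satisfy $\varphi=-\varphi$ and so vanish. The joint rank of the views is therefore $\kappa-\kappa/h_{|R|}$ in case (a), and $\kappa$ in case (b).

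\emph{Step 3: pairs of files.} Let each file have $F=2\kappa-\kappa/h_d$ symbols, and apply Step 2 to the first $\kappa$ of them. For file $2p-1$ mark the locations with $s^{p,i}=1$, and for file $2p$ mark the others. For $R\subseteq\Jc_i$, the views of all $2dC$ files at the caches in $R$ have joint rank $\rho(|R|)$, where
\[
\rho(k)=2dC(\kappa-\kappa/h_k)\ \ (k<d),\qquad\rho(d)=dCF.
\]
Rank is submodular, and here it depends only on $|R|$. So $\rho$ is concave. Since $\rho(0)=0$,
\begin{equation}\label{eq:rado}
\rho(k)\ge kCF,\qquad0\le k\le d.
\end{equation}

\emph{Step 4: compression.} Each cache stores $CF$ linear combinations of the symbols in its views. Rado's theorem \cite{rado} states that one can choose linearly independent vectors, one from each subspace in a finite list, provided that any $k$ members of the list span dimension at least $k$, for every $k$. Fix $i$, and list $CF$ times the space of linear functionals viewed by each cache in $\Jc_i$. By \eqref{eq:rado}, the coefficients can be chosen so that the $dCF$ combinations reached by $i$ are independent.

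Hence, for each $i$, some minor is a nonzero polynomial of degree at most $dCF$ in the coefficients. The number $F$ does not depend on $\F$, so we may take $|\F|>IdCF$. The product of the $I$ minors is then nonzero at some point. With these coefficients, each location holds $dCF=\rho(d)$ independent combinations of its views, and so recovers all of them.

A location thus obtains a fraction $\kappa/F=h_d/(2h_d-1)$ of each file for which it is marked, and a fraction $(h_d-1)/(2h_d-1)$ of the other file in the pair. The lemma follows with $\epsilon_d=1/(4h_d-2)$. For $d=2$ we have $h_2=4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Suppose first that all coverage sets have size $d$, and put $Q=dCI$. Draw the requests independently and uniformly from the $2Q$ pairs $(n,i)$ with $n\le2dC$. By \eqref{eq:cut}, any policy earns at most $1/2$ per slot in expectation.

Let $S^{p,i}$ be the number of requests for $(2p-1,i)$ minus the number for $(2p,i)$. Apply Lemma~\ref{lem:cube} with $s^{p,i}$ equal to the sign of $S^{p,i}$. The benchmark then earns at least $T/2+\epsilon_d\sum_{p,i}|S^{p,i}|$.

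Each $S=S^{p,i}$ is a sum of $T$ independent symmetric variables with values in $\{-1,0,1\}$. With $\nu=T/Q$, we have $\E S^2=\nu$ and $\E S^4\le\nu+3\nu^2$. H\"older's inequality gives
\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\nu}{\sqrt{1+3\nu}}\ge\frac12\min\{\nu,\sqrt\nu\}.
\]
Summing over the $Q$ pairs $(p,i)$,
\[
R_T(\sigma)\ge\frac{\epsilon_d}2\min\{T,\sqrt{dICT}\}.
\]
In a general network, at least $I/d$ coverage sets have a common size $d'\le d$. Use the same argument with requests at these locations only. This proves the theorem with $c_d=\min_{d'\le d}\epsilon_{d'}/(2\sqrt d)$.
\end{IEEEproof}

\section{Gradient Ascent on Hit Vectors}\label{sec:gradient}

BSA takes its steps in the space of stored amounts $y$. A general code has no such coordinates, so we take the steps in the space of hit vectors.

\begin{definition}[Gradient ascent on $\mathcal S$]
Let $\mathcal S\subseteq\Uc$ be closed and convex, with $0\in\mathcal S$. The policy starts at $u_1=0$ and sets
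\[
u_{t+1}=\Pi_{\mathcal S}(u_t+\eta x_t),\qquad\eta=\sqrt{dIC/T},
\]
where $\Pi_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$.
\end{definition}

\begin{theorem}[Regret of Gradient Ascent]\label{th:upper}
For every request sequence and every $u\in\mathcal S$,
\[
\sum_{t=1}^T\big(f_t(u)-f_t(u_t)\big)\le\sqrt{dICT}.
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:cut}, $\|u\|^2\le\sum_{n,i}u^{n,i}\le dIC$. Projection does not increase the distance to $u$, and $\|x_t\|=1$. As in \cite{zinkevich},
\[
\|u_{t+1}-u\|^2\le\|u_t-u\|^2-2\eta\langle x_t,u-u_t\rangle+\eta^2.
\]
Summing over $t$ bounds the loss by $dIC/(2\eta)+\eta T/2$.
\end{IEEEproof}

Take $\mathcal S=\Uc$, and note that the regret never exceeds $T$.

\begin{corollary}[Regret Against All Codes]\label{cor:minimax}
On every network with integer $C$ and $N\ge2dC$,
\[
c_d\min\{T,\sqrt{ICT}\}\le\inf_\sigma R_T(\sigma)\le\min\{T,\sqrt{dICT}\}.
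\]
\end{corollary}

For example, if every pair of caches is a coverage set, the minimax regret is $\Theta(J\sqrt{CT})$ for $T\ge J^2C$. Against MDS placements it is $O(\sqrt{JCT})$ \cite{paschos}.

Corollary~\ref{cor:minimax} does not say how much the best code achieves, and we have no algorithm for projecting onto $\Uc$. The next section addresses both points by identifying an explicit part of $\Uc$ and a sense in which it is nearly optimal.

\section{Virtual Caches}\label{sec:virtual}

Give each location $i$ an \emph{address} $(j_1(i),\dots,j_d(i))$ that lists the elements of $\Jc_i$, with repetitions if $|\Jc_i|<d$. Distinct locations have distinct addresses. Let $r_j\le d$ be the number of positions in which cache $j$ occurs in some address, and put $r=\max_jr_j$. In a complete $d$-tier network we list the caches by tier, so $r=1$.

\subsection{The Commutator Code}

\begin{theorem}[Commutator Code]\label{th:code}
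Let $k,m$ be positive integers. Take any $km^d$ chunks of a common length that is a multiple of $2^{(d-1)Jm}$ bits. Let each location select at most $k$ of them arbitrarily. There is an $\F_2$-linear placement in which cache $j$ stores $r_jkm^{d-1}$ chunks and every location decodes its selection.
\end{theorem}

\begin{IEEEproof}
\emph{Operators.} Let $\Omega=\{2,\dots,d\}\times\Jc\times[m]$, where $[m]=\{1,\dots,m\}$. By splitting chunks into equal pieces, we may assume that they have $2^{|\Omega|}$ bits. View a chunk as a vector over $\F_2$ in the basis $\{e_U:U\subseteq\Omega\}$. For $\omega\in\Omega$, define
\begin{align*}
\tau_\omega e_U&=e_{U\cup\{\omega\}},&\partial_\omega e_U&=0&&\text{if }\omega\notin U,\\
\tau_\omega e_U&=0,&\partial_\omega e_U&=e_{U\setminus\{\omega\}}&&\text{if }\omega\in U.
\end{align*}
Write $[A,B]=AB-BA$. Operators with different subscripts commute, and $[\partial_\omega,\tau_\omega]$ is the identity because the field has characteristic two. We apply these operators to a block of $k$ chunks one chunk at a time. A binary $k\times k$ matrix acts on a block by adding its chunks, and so it commutes with all $\tau_\omega$ and $\partial_\omega$.

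\emph{Placement.} Group the chunks into blocks $W_b$ of $k$ chunks each, indexed by $b=(b_1,\dots,b_d)\in[m]^d$. The selection of location $i$, padded with zeros, equals $\sum_bM^i_bW_b$ for suitable binary $k\times k$ matrices $M^i_b$. For positions $a\ge2$, set $B_{a,j,b_a}=\tau_{(a,j,b_a)}$. For the first position, set
\[
B_{1,j,b_1}=\sum_{i:\,j_1(i)=j}\ \sum_{b_2,\dots,b_d}M^i_b\prod_{a=2}^d\partial_{(a,j_a(i),b_a)}.
\]
For each position $a$ in which it occurs, cache $j$ stores the blocks
\begin{equation}\label{eq:stored}
\sum_{b_a=1}^mB_{a,j,b_a}W_b,
\end{equation}
one for each value of the other $d-1$ coordinates of $b$. This takes $km^{d-1}$ chunks per position.

\emph{Decoding.} Let location $i$ have address $(j_1,\dots,j_d)$. We claim that, for every $b$,
\begin{equation}\label{eq:comm}
[\cdots[[B_{1,j_1,b_1},B_{2,j_2,b_2}],B_{3,j_3,b_3}],\dots,B_{d,j_d,b_d}]=M^i_b.
\end{equation}
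Each term of $B_{1,j_1,b_1}$ has exactly one factor $\partial$ for each position $a\ge2$. Taking the commutator with $\tau_{(a,j_a,b_a)}$ removes that factor if its subscript is $(a,j_a,b_a)$, and annihilates the term otherwise. Addresses are distinct, so only the term indexed by $i$ and $b$ survives. This proves \eqref{eq:comm}.

Apply \eqref{eq:comm} to $W_b$ and sum over $b$. The right side gives the selection of $i$. The left side expands into $2^{d-1}$ products, each containing every $B_{a,j_a,b_a}$ exactly once. Consider one product, and let $B_{a,j_a,b_a}$ be its rightmost factor. The other factors do not depend on $b_a$. Summing over $b_a$ first therefore gives a known operator applied to the block \eqref{eq:stored} of cache $j_a$. Hence location $i$ can compute the whole sum.
\end{IEEEproof}

For example, with two tiers and nine files, each cache stores the equivalent of three files, and every pair of caches from different tiers decodes its own prescribed file. The number of caches is arbitrary. Local traffic is also modest. A cache that knows the code can evaluate its own terms of the sum, so a location obtains a chunk by adding at most $d$ received chunks.

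\subsection{Optimal Cache Size}

Let $\Dc$ be any nonempty family of sets of files, describing the demands that a location may have. An \emph{assignment} gives each location a set $D_i\in\Dc$. It is \emph{served} if the vector $u^{n,i}=\mathbf 1\{n\in D_i\}$ belongs to $\Uc$.

Fix an integer $L\ge0$ such that each cache is reached by at most $\Delta=2^{L(d-1)}$ locations. We send a fraction $\theta^n_\ell$ of file $n$ to level $\ell\in\{0,\dots,L\}$. Each level $\ell<L$ uses a commutator code with $m=2^\ell$, and level $L$ is stored directly. This leads to the linear program
\begin{align}
\Phi(\Dc)=\min_\theta\ &\sum_{\ell<L}2^{-\ell}\sum_n\theta^n_\ell\notag\\
&+\sum_{\ell\le L}2^{\ell(d-1)}\max_{D\in\Dc}\sum_{n\in D}\theta^n_\ell,\label{eq:lp}
\end{align}
where $\theta\ge0$ and $\sum_\ell\theta^n_\ell=1$ for all $n$. For comparison, let $C^*(\Dc)$ be the infimum of the cache sizes at which every assignment from $\Dc$ is served on the complete $d$-tier network with $2^L$ caches per tier. The code may be nonlinear and may depend on the assignment.

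\begin{theorem}[Optimal Cache Size]\label{th:storage}
For every family $\Dc$,
\[
\frac{\Phi(\Dc)}{11d}\le C^*(\Dc)\le\Phi(\Dc).
\]
Moreover, on any network in which each cache is reached by at most $\Delta$ locations, every assignment from $\Dc$ is served when $C\ge r\,\Phi(\Dc)$.
\end{theorem}

When $\Dc$ consists of all $K$-element sets, each location has in effect a private cache of size $K$.

\begin{corollary}[Root Law]\label{cor:root}
Let $\Dc$ consist of all sets of $K\ge1$ files. On every network, all assignments are served when $C\ge3rK^{1/d}N^{1-1/d}$. With $\Lambda=\min\{K\Delta,K^{1/d}N^{1-1/d}\}$,
\[
\frac{\Lambda}{11d}\le C^*(\Dc)\le3\Lambda.
\]
\end{corollary}

The proofs use two lemmas. The first combines commutator codes with MDS placements. Let $\Vc$ be the set of $u\in[0,1]^{N\times I}$ for which there are nonnegative variables $y^{n,j}$, $\theta^n_\ell$, $z^{n,i}_\ell$ and $K_\ell$, for $\ell<L$, satisfying for all indices
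\begin{gather*}
u^{n,i}\le\sum_{j\in\Jc_i}y^{n,j}+\sum_{\ell<L}z^{n,i}_\ell,\\
z^{n,i}_\ell\le\theta^n_\ell,\qquad\sum_nz^{n,i}_\ell\le K_\ell,\\
\sum_ny^{n,j}+r_j\sum_{\ell<L}\Big(2^{-\ell}\sum_n\theta^n_\ell+2^{\ell(d-1)}K_\ell\Big)\le C.
\end{gather*}

\begin{lemma}\label{lem:inner}
The polytope $\Vc$ is contained in $\Uc$.
\end{lemma}

\begin{IEEEproof}
Multiply $u$ and all the variables by $1-\delta$, which leaves slack $\delta C$ in each cache. Cut each file into $P$ chunks, whose length in bits is a sufficiently large power of two. Expand each file with a Reed--Solomon code of dimension $P$. Give $\lfloor Py^{n,j}\rfloor$ coded chunks of file $n$ to cache $j$, and $\lfloor P\theta^n_\ell\rfloor$ to level $\ell$, all of them distinct.

In level $\ell$, location $i$ selects $\lfloor Pz^{n,i}_\ell\rfloor$ chunks of each file $n$. Pad each nonempty level with zero chunks, and apply Theorem~\ref{th:code} with $m=2^\ell$ and
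\[
k=\Big\lceil P\max\Big\{K_\ell,\ 2^{-\ell d}\sum_n\theta^n_\ell\Big\}\Big\rceil.
\]
Rounding adds a number of stored chunks that is bounded independently of $P$, so the placement fits when $P$ is large. Location $i$ obtains at least $Pu^{n,i}-d-L$ distinct coded chunks of file $n$. Any $P$ or fewer such chunks are independent, so its hit fraction is at least $u^{n,i}-(d+L)/P$. Let $P\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

The second lemma shows that cut-set bounds at different scales add up.

\begin{lemma}\label{lem:nested}
Let $\Pc_0,\dots,\Pc_L$ be partitions of $\Jc$, each refining the next. Give each file any level $\ell(n)\in\{0,\dots,L\}$. Every $u\in\Uc$ satisfies
\[
\sum_n\ \sum_{A\in\Pc_{\ell(n)}}\ \max_{i:\,\Jc_i\subseteq A}u^{n,i}\le JC,
\]
where an empty maximum is zero.
\end{lemma}

\begin{IEEEproof}
By monotonicity and continuity, it suffices to treat the hit vector of a code. Order the files so that $\ell(n)$ is nondecreasing, and put
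\[
G_n(\ell)=\sum_{A\in\Pc_\ell}H(X_A\mid W^1,\dots,W^n).
\]
Then $G_0(\ell)\le JC$ and $G_N(\ell)\ge0$. By subadditivity of entropy, $G_n(\ell)$ is nonincreasing in $\ell$. Whenever $\Jc_i\subseteq A$, the chain rule and the independence of the files give
\begin{align*}
&H(X_A\mid W^1,\dots,W^{n-1})-H(X_A\mid W^1,\dots,W^n)\\
&\qquad=1-H(W^n\mid X_A,W^1,\dots,W^{n-1})\ge u^{n,i}.
\end{align*}
The term of file $n$ in the lemma is therefore at most
\[
G_{n-1}(\ell(n))-G_n(\ell(n))\le G_{n-1}(\ell(n))-G_n(\ell(n+1)),
\]
where $\ell(N+1)=L$. These bounds telescope.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:storage}]
\emph{Achievability.} Take $\theta$ optimal in \eqref{eq:lp}, and set $K_\ell=\max_{D\in\Dc}\sum_{n\in D}\theta^n_\ell$ for $\ell\le L$. For $\ell<L$, set $z^{n,i}_\ell=\theta^n_\ell\mathbf 1\{n\in D_i\}$. Set $y^{n,j}=\theta^n_L$ if some location reaching $j$ demands $n$, and $y^{n,j}=0$ otherwise. Then $\sum_ny^{n,j}\le\Delta K_L$. So the indicator vector of the assignment lies in $\Vc$ whenever $C\ge r\Phi(\Dc)$, and Lemma~\ref{lem:inner} applies. In the complete network, $r=1$ and each cache is reached by exactly $\Delta$ locations.

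\emph{Duality.} Replace the maximum at level $\ell$ in \eqref{eq:lp} by a maximum over distributions $\mu_\ell$ on $\Dc$. The objective is then affine in $\theta$ and in $\mu$, so the minimax theorem applies. Fix maximizing distributions, and put
\[
\lambda^n_\ell=2^{\ell d}\Pr_{D\sim\mu_\ell}(n\in D).
\]
The minimization over $\theta$ separates by file. Thus $\Phi(\Dc)=\sum_n\phi_n$, where
\[
\phi_n=\min\Big\{\min_{\ell<L}2^{-\ell}(1+\lambda^n_\ell),\ 2^{-L}\lambda^n_L\Big\}.
\]
Let $\ell(n)$ be the first level with $\lambda^n_\ell\ge1$, or $L$ if there is none. Put $\pi_n=\min\{1,\lambda^n_{\ell(n)}\}$. Then
\begin{equation}\label{eq:perfile}
\phi_n\le4\cdot2^{-\ell(n)}\pi_n.
\end{equation}
Indeed, if there is no such level, use the term of level $L$. If the first such level is positive, use the term of level $\ell(n)-1$, which is less than $2\cdot2^{1-\ell(n)}$. If it is zero, then $\lambda^n_0=1$ and $\phi_n\le2$.

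\emph{A hard assignment.} Index each tier by $\{0,\dots,2^L-1\}$. A \emph{cluster of level $\ell$} consists of the caches, in all $d$ tiers, whose indices lie in one dyadic interval of length $2^\ell$. These $2^{L-\ell}$ clusters form a partition $\Pc_\ell$. The \emph{level of a location} is the least level of a cluster containing its coverage set.

A cluster of level $\ell$ contains $2^{\ell d}$ coverage sets. At least half of them have level exactly $\ell$. This is clear for $\ell=0$, and for $\ell\ge1$ the two subclusters together contain only $2\cdot2^{(\ell-1)d}$ coverage sets.

Let each location of level $\ell$ draw its demand from $\mu_\ell$, independently. A given cluster of level $\ell(n)$ contains the coverage set of a location that demands $n$ with probability at least
\[
1-\exp(-\lambda^n_{\ell(n)}/2)\ge(1-e^{-1/2})\pi_n.
\]
Suppose that every assignment is served at size $C$. Apply Lemma~\ref{lem:nested} to the random assignment and take expectations. Since $J=d2^L$,
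\[
d2^LC\ge(1-e^{-1/2})\sum_n2^{L-\ell(n)}\pi_n.
\]
By \eqref{eq:perfile}, $dC\ge\frac14(1-e^{-1/2})\Phi(\Dc)\ge\Phi(\Dc)/11$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:root}]
By Theorem~\ref{th:storage}, it suffices to show $\Lambda\le\Phi(\Dc)\le3\Lambda$. Put $w=(N/K)^{1/d}\ge1$, so that $K^{1/d}N^{1-1/d}=N/w=Kw^{d-1}$. Sending all files to one level $\ell<L$ costs $N2^{-\ell}+K2^{\ell(d-1)}\ge N/w$, and sending them to level $L$ costs $K\Delta$.

The maximum over $K$-sets in \eqref{eq:lp} is at least the average $(K/N)\sum_n\theta^n_\ell$. Hence the objective is at least a convex combination of these single-level costs, and $\Phi(\Dc)\ge\Lambda$.

For the upper bound, $\Phi(\Dc)\le K\Delta$ always holds. Choose $\ell\ge0$ with $w/2<2^\ell\le w$. If $\ell<L$, this level costs at most $3N/w$. Otherwise $K\Delta\le Kw^{d-1}$, so $\Lambda=K\Delta$.
\end{IEEEproof}

\subsection{Coded Gradient Ascent (CGA)}

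A policy need not know the family $\Dc$, or which files belong in which level. These choices are variables of $\Vc$, so they can be learned with the rest of the placement.

\begin{definition}[CGA]
The \emph{Coded Gradient Ascent} policy is gradient ascent on $\mathcal S=\Vc$, with $L$ the least integer allowed by the network.
\end{definition}

Each projection is a convex quadratic program with $O(NJ+NI\log(2I))$ variables and constraints. Its solution specifies the placement through Lemma~\ref{lem:inner}, to any desired accuracy.

\begin{theorem}[Regret of CGA]\label{th:cga}
On every network and every request sequence, the utility of CGA is at least that of each of the following static benchmarks, minus $\sqrt{dICT}$:
\begin{enumerate}
\item any MDS placement;
\item any assignment from any family $\Dc$ with $C^*(\Dc)\le C/(11dr)$;
\item any choice of $K$ files per location, provided that $3rK^{1/d}N^{1-1/d}\le C$.
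\end{enumerate}
Here an assignment earns one unit in each slot with $n_t\in D_{i_t}$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{th:upper} and Lemma~\ref{lem:inner}, it suffices to show that each benchmark lies in $\Vc$. For the first, set all variables other than $y$ to zero. For the second, Theorem~\ref{th:storage} gives $r\Phi(\Dc)\le C$. For the third, the same inequality follows from $\Phi(\Dc)\le3\Lambda$. In both cases, the achievability part of the proof of Theorem~\ref{th:storage} places the assignment in $\Vc$.
\end{IEEEproof}

In the setting of Proposition~\ref{prop:mds}, the hit ratio of CGA therefore tends to $1$, while the expected hit ratio of every MDS policy is at most $dC/N$. At the smallest cache size allowed there, the latter bound is $3d(K/N)^{1/d}$.

\subsection{The Role of File Length}

The chunks in Theorem~\ref{th:code} are exponentially long. Some growth with the size of the network is unavoidable.

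\begin{proposition}
Fix $N$, $K\ge1$, $d$, $C<N/d$ and the alphabet $\Wc$. On every sufficiently large complete $d$-tier network, there is an assignment of $K$-sets that no code over $\Wc$ decodes in full.
\end{proposition}

\begin{IEEEproof}
Up to relabeling the stored values, a cache has only finitely many possible encoding functions, say $E$. Let each tier have $s$ caches, and call a choice of $\lceil s/E\rceil$ caches per tier a \emph{box}. Draw the demands independently and uniformly. The probability that some file is demanded nowhere in some box is at most
\[
N2^{ds}(1-K/N)^{(s/E)^d},
\]
which is less than $1$ for large $s$. Fix an assignment in which every box demands every file. Any code has a box in which the caches of each tier use the same function. If the code decoded all demands, these $d$ functions would determine the library, forcing $dC\ge N$.
\end{IEEEproof}

\section{Conclusions}

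For long files and bounded location degree, we determined the minimax regret against all codes, up to a factor depending only on the degree, on every network with integer $C$ and $N\ge2dC$. We also showed that this benchmark can far exceed the MDS one. Commutator codes let shared caches imitate a private cache at every location, their worst-case storage is order-optimal on complete tiered networks of dyadic size, and an explicit policy learns to use them.

Three questions remain open. The first is whether files of polynomial length suffice. The second is whether the factor of order $d$ in Theorem~\ref{th:storage} can be made an absolute constant. The third concerns individual assignments: particular algebraic patterns need far less storage than the worst case, and we do not know whether a tractable policy can compete with all of those as well.

\end{document}
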